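# The Worst-Case Price of Multi-Level Diameter Constraints in Metric Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** In the $k$-level diameter constrained spanning tree problem, each of $k$ nested node sets has its own bound on pairwise hop distances. We ask how much more than a minimum spanning tree an optimal solution can cost on a complete graph with metric costs. We determine the worst-case ratio up to an absolute constant factor, for any number of levels, any level sizes and any diameter bounds of at least two. A finer version of the result gives sharp values. With $n$ nodes, $n^\alpha$ of them primary, and diameter bounds $n^\beta$ and $n^\gamma$, where $0<\alpha\le1$ and $0<\beta\le\gamma$, the ratio tends to $\lceil\alpha/\beta\rceil+\lceil(1-\beta\lceil\alpha/\beta\rceil)/\gamma\rceil$, provided that neither rounded quantity is already an integer. If, for every $j$, the $j$ most important nodes must be within $j$ hops of each other, the ratio is $\log_2\log_2 n+O(1)$, although each of these constraints alone costs at most a factor of two. The ratio remains unbounded when "$j$ hops" is replaced by any fixed nondecreasing function of $j$.

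**Keywords** Networks/graphs: tree algorithms · Diameter constraints · Multi-level network design · Worst-case analysis

**Mathematics Subject Classification (2000)** 90C27 · 90C35 · 05C05

## 1 Introduction and Motivation

Gouveia, Leitner and Ljubić [7] introduced the Two-Level Diameter Constrained Spanning Tree Problem (2-DMSTP). It asks for a cheapest spanning tree of diameter at most $D$ in which the nodes of a primary set $P$ are at most $D'$ edges apart. They also suggested an extension to more levels, the $k$-DMSTP, which we formalize as follows.

We are given a complete graph on a set $V$ of $n$ nodes, costs $c_e\ge0$ satisfying the triangle inequality, sets $P_1\subseteq\dots\subseteq P_k=V$ of sizes $n_i\ge2$, and integers $2\le D_1\le\dots\le D_k$. A spanning tree is *feasible* if, for every $i$, any two nodes of $P_i$ are joined by a path with at most $D_i$ edges. A star is always feasible. We write OPT for the cost of a cheapest feasible tree and MST for the cost of a minimum spanning tree, assumed positive.

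The numbers $\Pi=(n_i,D_i)_{i=1}^k$ form the *profile* of the instance. They say how many users are promised each latency, without saying where these users are. The *price* of a profile is

$$\rho(\Pi)=\sup\ \mathrm{OPT}/\mathrm{MST},$$

where the supremum is over all metric instances with profile $\Pi$. We ask how the price depends on the profile. One might expect the most demanding level to determine it, since the edges bought for one level can be reused by later ones. This turns out to be false.

**Our Contribution** The results are of three kinds.

(a) *A formula.* We determine $\rho(\Pi)$ for every profile, up to a factor that depends on neither $k$ nor any other parameter (Theorem 1).

(b) *A sharper characterization.* We bound $\rho(\Pi)$ from both sides by a minimization problem over sequences of numbers, with matching leading coefficients (Theorem 2).

(c) *Exact asymptotics.* For two levels with polynomial sizes and bounds, the price converges to an explicit integer, apart from boundary cases (Corollary 1). For ranked nodes with polynomial or exponential bounds, we find the price up to an additive constant (Corollary 2).

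**Outline of the Paper** The rest of this section reviews earlier work and states the theorems. Section 2 proves the upper bound and Section 3 the lower bound. Section 4 derives the formula and the corollaries.

### 1.1 Related Literature

The work in [7] concerns the relative position of the two tree centers and integer programming models on layered graphs, building on the one-level model of Gouveia et al. [8]. To our knowledge, the price of a profile has not been studied for more than one level.

For one level, the ratio to the MST is known as *lightness*. Following Agarwal et al. [1], Dinitz et al. [4] determined the optimal lightness of trees of depth $h$ up to constant factors. It is $\Theta(hn^{1/h})$ for $h<\log n$. For $h\ge\log n$ it is $\Theta(\Psi)$, where $\Psi=O(\log n)$ satisfies $h=\Theta(\Psi n^{1/\Psi})$. Bhore and Milenković [3] gave a simpler lower bound proof for small diameters and tight bounds for spanners. Theorem 1 recovers the tradeoff of [4] when $k=1$. The main new difficulty is to decide when the costs caused by different levels add up, given that each level may have its own center.

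Guarantees that depend on the rank of a node were studied by Elkin et al. [5] and, for light trees, by Bartal et al. [2]. These papers bound the distortion of distances, not the number of hops.

Several of our tools are standard. Using points on a line and examining which edges cover a point goes back to [1, 4]. Ordering those points by repeated bisection is familiar from online Steiner trees [9]. Our construction uses the farthest-point ordering of Gonzalez [6] and contracts a tree onto a small node set, as is common in shortcutting arguments such as [3].

### 1.2 Main Results

Let $H_i=\lfloor D_i/2\rfloor$, so that $2H_i\le D_i\le3H_i$. The formula for the price has two terms.

Call level $i$ *stringent* if $\ln n_i\ge12H_i$. Define

$$\lambda_h=\max\{n_i^{1/H_i}: i\text{ stringent},\ H_i\ge h\},\qquad A(\Pi)=\sum_{h\ge1}\lambda_h,$$

where an empty maximum is zero. Thus $A(\Pi)$ is the area of the union of the rectangles $[0,H_i]\times[0,n_i^{1/H_i}]$ of the stringent levels.

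For $1\le x<n$, let $H(x)=\min\{H_i:n_i>x\}$. Consider the recursion

$$x_0=1,\qquad x_j=x_{j-1}\Big(2+\frac{H(x_{j-1})}{j}\Big),\tag{1}$$

and let $L(\Pi)$ be the first index $j$ with $x_j\ge n$.

**Theorem 1** *For every profile, $\rho(\Pi)=\Theta\big(A(\Pi)+L(\Pi)\big)$, with absolute implied constants.*

To state the sharper result, we describe trees that are built in stages. A *schedule* is a sequence of pairs $(t_j,q_j)$, $j=1,\dots,J$, with integers $t_j\ge1$ and reals $q_j\ge1$. Stage $j$ spends $t_j$ hops and multiplies the number of nodes reached by $q_j$. Put

$$\tau_j=t_1+\dots+t_j,\qquad m_j=q_1\cdots q_j,\qquad \tau_0=0,\quad m_0=1.$$

Stage $j$ *serves* level $i$ if $\tau_j\le H_i$ and $m_j\ge n_i$. A schedule is *feasible* if every level is served by some stage. For $a>0$, its *$a$-cost* is

$$J+a\sum_{j=1}^J q_j/t_j.$$

Let $\Phi_a(\Pi)$ be the infimum of the $a$-costs of feasible schedules.

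**Theorem 2** *For every $\varepsilon\in(0,1)$ there is $a=a(\varepsilon)>0$ such that every profile satisfies*

$$(1-\varepsilon)\,\Phi_a(\Pi)\le\rho(\Pi)\le\Phi_8(\Pi).$$

On both sides, each stage is charged essentially one minimum spanning tree. The theorem is therefore asymptotically exact when the number of stages dominates the cost. It follows from Propositions 1 and 2 below.

## 2 Building Trees from Schedules

**Proposition 1** *Given a metric instance, a node $r$ and a feasible schedule, one can construct a spanning tree in which every node of $P_i$ is within $H_i$ edges of $r$, for all $i$, and whose cost is at most $\big(J+8\sum_jq_j/t_j\big)\,\mathrm{MST}$.*

*Proof* Order the nodes starting from $r$, always choosing next a node farthest from those already chosen. For real $m\ge1$, let $U(m)$ consist of the first $\min\{n,\lfloor m\rfloor\}$ nodes. Let $\delta$ be the largest distance from a node to $U(m)$. If $\lfloor m\rfloor<n$, the first $\lfloor m\rfloor+1$ nodes have pairwise distances at least $\delta$, and they lie on a closed tour of cost at most $2\,\mathrm{MST}$. Hence $\delta\le2\,\mathrm{MST}/m$ in all cases.

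Root a minimum spanning tree $M$ at $r$. Let $N_j$ be the closure, under lowest common ancestors in $M$, of

$$U(m_j)\cup\bigcup_{i:\,n_i\le m_j}P_i.$$

Taking this closure at most doubles the size. Thus $|N_j|\le4m_j$ and $\{r\}=N_0\subseteq\dots\subseteq N_J=V$.

Let $M_j$ be the tree on $N_j$ that joins each node other than $r$ to its nearest proper ancestor in $N_j$. Since $N_j$ is closed under lowest common ancestors, the corresponding paths of $M$ are edge-disjoint. By the triangle inequality, $M_j$ costs at most MST.

Partition $N_j$ according to depth in $M_j$ modulo $t_j$. Choose a residue class $R_j$, possibly empty, with at most $|N_j|/t_j$ nodes. Give each $v\in N_j\setminus N_{j-1}$ a parent as follows. If $v\in R_j$, take a nearest node of $N_{j-1}$. Otherwise take the parent of $v$ in $M_j$.

Following parents from $v$ reaches $N_{j-1}$ within $t_j$ edges. We therefore obtain a spanning tree in which $N_j$ has depth at most $\tau_j$. If stage $j$ serves level $i$, then $P_i\subseteq N_j$ and $\tau_j\le H_i$, as required. The edges added in stage $j$ cost at most

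$$\mathrm{MST}+\frac{4m_j}{t_j}\cdot\frac{2\,\mathrm{MST}}{m_{j-1}}=\Big(1+\frac{8q_j}{t_j}\Big)\mathrm{MST}.\qquad\square$$

## 3 Lower Bounds on the Line

**Notation and Definitions.** The *bisection instance* of a profile uses the sequence

$$0,\ 1,\ \tfrac12,\ \tfrac14,\ \tfrac34,\ \tfrac18,\ \tfrac38,\ \dots$$

with Euclidean costs. The set $P_i$ consists of its first $n_i$ terms. Thus $\mathrm{MST}=1$ and $0,1\in P_1$.

For $x\in[0,1]$, let $v_i(x)$ be the nearest node of $P_i$, with ties broken to the left. If $2^s<n_i\le2^{s+1}$, then $P_i$ contains all multiples of $2^{-s}$ in $[0,1]$. Consequently

$$|v_i(x)-x|\le1/n_i.\tag{2}$$

Throughout this section, $T$ is a feasible tree for this instance and $W\ge1$ is its cost. An edge *covers* the interval between its endpoints. We write $z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$. Unless stated otherwise, integrals are over $[0,1]$.

**Proposition 2** *For every $\varepsilon\in(0,1)$ there is $a>0$, depending only on $\varepsilon$, such that $W\ge(1-\varepsilon)\Phi_a(\Pi)$.*

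The proof uses four lemmas. The first two treat stringent levels, for which hops must be counted exactly. The third applies to all levels. It loses a constant factor in the hops but almost nothing in the cost. The fourth combines these estimates into a schedule.

### 3.1 Stringent Levels

We first show that a stringent level forces cost on edges whose logarithmic length is related to that level. This will let us add the contributions of different levels without comparing their centers.

**Lemma 1** *Every stringent level $i$ satisfies*

$$H_i\,n_i^{1/H_i}\le16\exp(6)\sum_{e\in T:\ c_e\ge1/n_i}c_e\Big(\frac1{H_i}+\frac{\ln(1/c_e)}{\ln n_i}\Big).$$

*Proof* Write $H=H_i$, $Y=\ln n_i$ and $u=Y/H\ge12$. For $1\le h\le H$, put

$$\theta_h=u-6+\ln(H/h),\qquad y_h=\theta_1+\dots+\theta_h,\qquad y_0=0.$$

Then $\theta_h\ge u/2\ge6$. Since $H^H/H!\le\exp(H)$, we also have $y_H\le Y-5H$.

The subtree spanned by $P_i$ has diameter at most $D_i$. Its central node or central edge gives a set $\Gamma$ of at most two nodes such that every node of $P_i$ is within $H$ edges of $\Gamma$.

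Fix $x\in[0,1]$. Take a path $w_0,\dots,w_g$ in $T$ from $\Gamma$ to $v_i(x)$ with $g\le H$, and define

$$\delta_h=\max\{1/n_i,\ |w_h-x|\},\qquad z_h=\big(\ln(1/\delta_h)-y_h\big)^+.$$

We have $z_0\le\ln^+(1/|w_0-x|)$. By (2), $z_g\ge Y-y_H\ge5H$.

Suppose that $z_h>z_{h-1}$, and let $e=\{w_{h-1},w_h\}$. Since $\delta_{h-1}\le\delta_h+c_e$,

$$0<z_h-z_{h-1}\le\min\{\ln(1+c_e/\delta_h)-\theta_h,\ \ln(1/\delta_h)-y_h\}.$$

As $\theta_h>\ln2$, this forces $c_e>\delta_h\ge1/n_i$. It follows that

$$z_h-z_{h-1}\le\ln\frac{\min\{2c_e\exp(-\theta_h),\ \exp(-y_h)\}}{\delta_h}.\tag{3}$$

We bound the numerator independently of $h$ and $x$. Put

$$h_e=1+\lceil2\ln(1/c_e)/u\rceil,\qquad b_e=2c_e\exp(6-u)\,h_e/H.$$

If $h\le h_e$, the first term of the minimum is at most $b_e$. If $h>h_e$, we use $y_{h_e-1}\ge(h_e-1)u/2\ge\ln(1/c_e)$ to get

$$\exp(-y_h)\le\exp(-y_{h_e})\le c_e\exp(-\theta_{h_e})\le b_e.$$

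Summing (3) along the path now gives, for almost every $x$,

$$5H\le\sum_{w\in\Gamma}\ln^+\frac1{|w-x|}+\sum_{e\in T:\ c_e\ge1/n_i}\ \sum_{w\in e}\ln^+\frac{b_e}{|w-x|}.$$

Integrate over $x$, using $\int_{\mathbb R}\ln^+(b/|x|)\,dx=2b$. This yields $H\le5H-4\le4\sum_e b_e$, where the sum is over the same edges. The claim follows from $h_e/H\le2\big(1/H+\ln(1/c_e)/Y\big)$. □

**Lemma 2** *We have $A(\Pi)\le C_0W$, where $C_0=342\exp(6)$.*

*Proof* Put $u_i=(\ln n_i)/H_i$, and scan the stringent levels in order of nonincreasing $u_i$. Select the first level. Select a later level if its value $H_i^2\exp(u_i)$ exceeds 16 times that of the most recently selected level.

Let $i'$ be a stringent level, and let $i$ be the most recently selected level once $i'$ has been scanned. For $h\le H_{i'}$,

$$\exp(u_{i'})\le\exp(u_i)\min\{1,(4H_i/h)^2\}.$$

Since $\sum_{h\ge1}\min\{1,(4H_i/h)^2\}\le8H_i$, we obtain

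$$A(\Pi)\le8\sum_{i\text{ selected}}H_i\exp(u_i).\tag{4}$$

Now let $i,i'$ be consecutive selected levels, and put $\kappa=H_{i'}/H_i$. Then $1\le\exp(u_i-u_{i'})<(\kappa/4)^2$. Hence $\kappa>4$, and $u_{i'}\ge12$ gives

$$u_i/u_{i'}<1+\tfrac16\ln(\kappa/4)\le\kappa/4.$$

Thus both $H_i$ and $\ln n_i=H_iu_i$ grow by a factor greater than four from one selected level to the next. For a fixed edge $e$, summing two geometric series gives

$$\sum_{i\text{ selected}:\ \ln n_i\ge\ln(1/c_e)}\Big(\frac1{H_i}+\frac{\ln(1/c_e)}{\ln n_i}\Big)\le\frac43+\frac43.$$

Lemma 1 and (4) now give $A(\Pi)\le8\cdot16\exp(6)\cdot\frac83\,W\le C_0W$. □

### 3.2 Cutting the Tree into Blocks

Next we divide the edges of $T$ into blocks that each cost almost one MST or more. Without its last edge, a block fails to cover the whole interval. The uncovered part must be crossed on shorter edges, which uses up hops.

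**Lemma 3** *Let $\frac12\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$ and $K_j=32/\varepsilon_j^2$. There are $J\ge1$ and $s_1,\dots,s_J>0$ with $\sum_{j\le J}(1-\varepsilon_j)\le W$ such that the products $p_j=\prod_{l\le j}(1+s_l)$ satisfy:*

*(a) $n<K_{J+1}\,p_J$.*

*(b) If $1\le j\le J$, and either $j=1$ or $n_i\ge K_j\,p_{j-1}$, then*

$$\sum_{l\le j:\ s_l\ge1}s_l\le2K_jD_i.$$

*Proof* List the edges of $T$ by nonincreasing cost. Let $B_j$ be the shortest initial segment of the remaining list with total cost at least $1-\varepsilon_j$. This produces blocks $B_1,\dots,B_J$ and a possibly empty remainder $B_{J+1}$ of cost less than $1-\varepsilon_{J+1}$. Since $W\ge1$, we have $J\ge1$.

For $j\le J$, let $e_j$ be the last edge of $B_j$ and let $\ell_j\le1$ be its cost. Then $|B_j|\le1+1/\ell_j\le2/\ell_j$. Define

$$p_0=1,\qquad p_j=p_{j-1}+1/\ell_j,\qquad s_j=1/(\ell_jp_{j-1}).$$

This agrees with the product formula in the statement.

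Fix $1\le j\le J+1$; for $j=J+1$, ignore all references to $e_j$. Let $F_j\subseteq[0,1]$ be the set not covered by $B_j\setminus\{e_j\}$. Its measure exceeds $\varepsilon_j$. Let $Z_j$ consist of $0$, $1$ and the endpoints of the edges in $B_1\cup\dots\cup B_{j-1}\cup\{e_j\}$. Then

$$|Z_j|\le4+\sum_{l<j}4/\ell_l=4p_{j-1}.$$

Let $\psi_j(x)$ be the minimum, over $z\in Z_j$, of the measure of the part of $F_j$ between $z$ and $x$. This function is 1-Lipschitz. If a gap between consecutive points of $Z_j$ meets $F_j$ in measure $g$, the integral of $\psi_j$ over that intersection is $g^2/4$. The Cauchy–Schwarz inequality gives

$$\int\psi_j(x)\,dx\ge\frac{\varepsilon_j^2}{16p_{j-1}}=\frac2{K_jp_{j-1}}.$$

Together with (2), this implies

$$\int\psi_j(v_i(x))\,dx\ge\frac1{K_jp_{j-1}}\qquad\text{whenever }n_i\ge K_jp_{j-1}.\tag{5}$$

Let $E(v)$ be the edge set of the path in $T$ from $0$ to a node $v$. After its last visit to $Z_j$, this path uses only edges of $B_j\setminus\{e_j\}$ and of later blocks, including the remainder. The former do not cover any of $F_j$. Therefore

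$$\psi_j(v)\le\sum_{e\in E(v):\ e\text{ after }B_j}c_e.\tag{6}$$

For $j=J+1$ the right side is zero. So (5), applied to $i=k$, proves (a).

For (b), suppose first that $n_i\ge K_jp_{j-1}$. Then (5) applies to every index $l\le j$. By (6), each $v\in P_i$ satisfies

$$\sum_{l\le j:\ s_l\ge1}\frac{\psi_l(v)}{\ell_l}\le\sum_{e\in E(v)}c_e\sum_{\substack{l\le j:\ s_l\ge1,\\ e\text{ after }B_l}}\frac1{\ell_l}.$$

Let $l^*$ be the largest index in a nonempty inner sum. Since $s_{l^*}\ge1$, the other terms of that sum total at most $p_{l^*-1}\le1/\ell_{l^*}$. Also $c_e\le\ell_{l^*}$. Each edge thus contributes at most two, and the right side is at most $2D_i$. Substituting $v=v_i(x)$ and integrating gives

$$\sum_{l\le j:\ s_l\ge1}s_l/K_l\le2D_i.$$

This proves the claim, because $K_l\le K_j$.

Finally, let $j=1$. The path from $0$ to $1$ has at most $D_i$ edges, and it covers $F_1$ with edges of cost at most $\ell_1$. Hence $D_i\ell_1>\varepsilon_1$, and $s_1=1/\ell_1<D_i/\varepsilon_1\le2K_1D_i$. □

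### 3.3 From Blocks to Schedules

For $K\ge1$, call a sequence $s_1,\dots,s_J>0$ *$K$-admissible* if each level $i$ has an index $1\le j\le J$ with

$$n_i\le K\prod_{l\le j}(1+s_l)\qquad\text{and}\qquad\sum_{l\le j:\ s_l\ge1}s_l\le2KD_i.\tag{7}$$

Such a sequence may exceed the hop limits by a constant factor. The next lemma removes this excess by placing a few one-hop stages at the beginning. It depends only on the profile, not on $T$.

**Lemma 4** *Let $K\ge1$ and $0<\eta\le1$. If there is a $K$-admissible sequence of length $J$, then there is a feasible schedule with at most $(1+\eta)J$ stages and*

$$\sum_jq_j/t_j\le A(\Pi)+CJ,$$

*where $C$ depends only on $K$ and $\eta$.*

*Proof* Define

$$R=13K,\qquad b=\lfloor\eta J\rfloor,\qquad Q_0=K(3R)^{1/\eta},\qquad Q=2Q_0^2+\exp(12).$$

Put $\sigma_l=\lfloor s_l/R\rfloor$ and $\bar\sigma_l=\max\{1,\sigma_l\}$. The schedule consists of the following stages, in order:

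1. the stages $(1,\lambda_h+Q)$ for $h=1,\dots,b$;
2. the stage $(\bar\sigma_1,Q\bar\sigma_1)$;
3. the stages $(\sigma_l,\sigma_l)$ for those $l=2,\dots,J$ with $\sigma_l\ge1$.

There are at most $b+J$ stages, and $\sum q_j/t_j\le A(\Pi)+(2Q+1)J$.

To check feasibility, fix a level $i$ and an index $j$ satisfying (7). We have $D_i\le3H_i$, $1+s_l\le3R\bar\sigma_l$ and $J<(b+1)/\eta$. These give

$$\sum_{l\le j}\sigma_l<\frac{H_i}2,\qquad n_i\le Q_0^{\,b+1}\prod_{l\le j}\bar\sigma_l.\tag{8}$$

We distinguish three cases.

(i) $H_i\le b$. For $h\le H_i$ we have $\lambda_h+Q\ge n_i^{1/H_i}$, whether or not level $i$ is stringent. So stage $H_i$ serves the level.

(ii) $b<H_i\le2b$. Here $b\ge1$. Since $\bar\sigma_l\le2^{\sigma_l}$, (8) gives $n_i\le Q_0^{2b}2^b\le Q^b$. So stage $b$ serves the level.

(iii) $H_i>2b$. Take the first $b$ stages and those arising from $s_1,\dots,s_j$. Both $b$ and $\sum_{l\le j}\sigma_l$ are integers smaller than $H_i/2$. These stages therefore spend at most $b+1+\sum_{l\le j}\sigma_l\le H_i$ hops. The product of their growth factors is at least $Q^{b+1}\prod_{l\le j}\bar\sigma_l\ge n_i$. So the last of them serves the level. □

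*Proof of Proposition 2* Put $\eta=\varepsilon/4$ and $K=32/\eta^2$. Apply Lemma 3 with all $\varepsilon_j=\eta$, so that $J\le W/(1-\eta)\le2W$.

For each level $i$, take the smallest $j\ge1$ with $n_i<Kp_j$. It exists by (a), and (b) shows that it satisfies (7). The sequence is thus $K$-admissible. Lemmas 2 and 4 give

$$\Phi_a(\Pi)\le\Big(\frac{1+\eta}{1-\eta}+a(C_0+2C)\Big)W.$$

Since $(1+\eta)/(1-\eta)<1/(1-\varepsilon)$, a sufficiently small $a$, depending only on $\varepsilon$, proves the claim. □

## 4 Evaluating the Price

### 4.1 The Explicit Formula

*Proof of Theorem 1* For fixed $a$, the values $\Phi_a$ and $\Phi_1$ differ by at most a constant factor. Thus $\rho=\Theta(\Phi_1)$ by Theorem 2. Also $A\le C_0\rho$ by Lemma 2. It remains to show $\Phi_1=O(A+L)$ and $L=O(\Phi_1)$.

For the first bound, form a sequence of length $2L$ by writing each of the numbers

$$\max\Big\{\tfrac12,\ \sqrt{H(x_{l-1})/l}\Big\},\qquad l=1,\dots,L,$$

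twice in succession. If $s$ is the $l$-th number, then $(1+s)^2\ge2+H(x_{l-1})/l=x_l/x_{l-1}$.

Given a level $i$, let $j$ be the first index with $x_j\ge n_i$. Then $H(x_{l-1})\le H_i$ for $l\le j$. Among the first $2j$ terms, those of size at least one therefore sum to at most

$$2\sum_{l\le H_i}\sqrt{H_i/l}\le4H_i\le2D_i.$$

The sequence is 1-admissible, and Lemma 4 with $\eta=1$ gives $\Phi_1=O(A+L)$.

For the second bound, take a feasible schedule and truncate it at the first stage $J$ with $m_J\ge n$. It remains feasible. Let $F$ be its 1-cost, and put $g_j=2+\tau_j/L$.

If $m_{j-1}\le x<n$, no stage before $j$ serves a level of size greater than $x$. Hence $H(x)\ge\tau_j$. Each of $x_0,\dots,x_{L-1}$ that lies in $[m_{j-1},m_j)$ is therefore multiplied by at least $g_j$ in (1). The number of these terms is at most

$$1+\frac{\ln q_j}{\ln g_j}\le2+\frac{q_j/t_j}{\ln2}+\frac{\sqrt{t_j/g_j}}{\ln g_j}.$$

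Here we wrote $q_j=g_j\cdot(q_j/t_j)\cdot(t_j/g_j)$ and used $\ln z\le z$ and $\ln z\le\sqrt z$. Since $t_j=L(g_j-g_{j-1})$,

$$\sum_j\frac{t_j}{g_j\ln^2g_j}\le L\int_2^\infty\frac{dg}{g\ln^2g}=\frac L{\ln2}.$$

Summing over $j$ and applying the Cauchy–Schwarz inequality gives $L\le2F+\sqrt{FL/\ln2}$. Thus $L\le5F$. □

The area $A$ can be much larger than any of its rectangles. For example, let $D_i=2i$ and $n_i=\lceil(\exp(12)\,k/i)^i\rceil$ for $i=1,\dots,k$. All levels are stringent, $\lambda_h=\Theta(k/h)$ for $h\le k$, and $L\le\lceil\log_2n\rceil=O(k)$. Each one-level profile $(n_i,D_i)$ has price $\Theta(k)$, while the whole profile has price $\Theta(k\log k)$.

### 4.2 Two Levels

**Corollary 1** *Fix $0<\alpha\le1$ and $0<\beta\le\gamma$. Consider 2-DMSTP profiles with $|P|=n^{\alpha+o(1)}$, $D'=n^{\beta+o(1)}$ and $D=n^{\gamma+o(1)}$. Put*

$$\nu=\Big\lceil\frac\alpha\beta\Big\rceil,\qquad\nu'=\Big\lceil\frac{1-\nu\beta}{\gamma}\Big\rceil.$$

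*If neither $\alpha/\beta$ nor $(1-\nu\beta)/\gamma$ is an integer, the price tends to $\nu+\nu'$ as $n\to\infty$.*

*Proof* Since $\nu\beta<\alpha+\beta\le1+\gamma$, we have $\nu'\ge0$. Take $\nu$ stages with $t=\lfloor H_1/(2\nu)\rfloor$, followed by $\nu'$ stages with $t=\lfloor H_2/(2\nu')\rfloor$. Give each stage the growth factor $q=t/\ln n$. As $\nu\beta>\alpha$ and $\nu\beta+\nu'\gamma>1$, this schedule is feasible for large $n$. Its 8-cost is $\nu+\nu'+o(1)$.

For the lower bound, fix $a>0$. Consider a feasible schedule of $a$-cost at most $\nu+\nu'$, truncated at the first stage $J$ with $m_J\ge n$. Then $J$ is bounded, $q_j=O(t_j)$, and $t_j\le H_2$ for all $j$.

Up to and including the first stage with $m_j\ge|P|$, we also have $t_j\le H_1$. Since $(\nu-1)\beta<\alpha$, there are at least $\nu$ such stages for large $n$. Therefore

$$n\le m_J\le n^{\nu\beta+(J-\nu)\gamma+o(1)},$$

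which forces $J\ge\nu+\nu'$ for large $n$. Hence $\Phi_a\ge\nu+\nu'$ for large $n$. Apply Theorem 2 and let $\varepsilon\to0$. □

The prices of the two levels separately do not determine their joint price. Taking $P=V$ and $D'=D$ in the corollary evaluates the one-level profiles, which gives the following limits.

| $(\alpha,\beta,\gamma)$ | Primary profile alone | Spanning profile alone | Both levels |
|---|---|---|---|
| $(0.7,\ 0.6,\ 0.9)$ | 2 | 2 | 2 |
| $(0.3,\ 0.2,\ 0.7)$ | 2 | 2 | 3 |
| $(0.3,\ 0.2,\ 0.55)$ | 2 | 2 | 4 |

### 4.3 Ranked Nodes

Let $f:\{2,3,\dots\}\to\{2,3,\dots\}$ be nondecreasing. Suppose that the nodes are ranked and that, for each $j=2,\dots,n$, the first $j$ nodes must be within $f(j)$ hops of each other. Denote the price of this profile by $\rho_f(n)$. As usual, $\log^*n$ is the number of binary logarithms needed to bring $n$ down to at most one.

**Corollary 2** *As $n\to\infty$:*

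*(i) $\rho_f(n)\to\infty$ for every $f$.*

*(ii) If $f(j)=\lceil j^\gamma\rceil$ with $\gamma>0$ fixed, then $\rho_f(n)=\log_{1+\gamma}\ln n+O(1)$.*

*(iii) If $f(j)=2^j$, then $\rho_f(n)=\log^*n+O(1)$.*

*Proof* The recursion (1) uses $H(x)=\lfloor f(\lfloor x\rfloor+1)/2\rfloor$, which does not depend on $n$. Thus $L\to\infty$, and (i) follows from Theorem 1. In the rest of the proof, implied constants may depend on $\gamma$.

*Upper bounds.* Let $t_1=1$, let $q_1$ be a large constant, and continue with

$$t_{j+1}=\lfloor f(\lfloor m_j\rfloor)/4\rfloor,\qquad q_{j+1}=2^{-j}t_{j+1}$$

until $m_j\ge n$.

In case (ii), $t_{j+1}=\Theta(m_j^\gamma)$ whenever $m_j$ is large. So $\ln m_{j+1}\ge(1+\gamma)\ln m_j-O(j)$, and induction gives

$$\ln m_j\ge(1+\gamma)^{j-1}(\ln q_1-O(1)).$$

In case (iii), induction gives $m_j\ge2^{j-1}q_1$ and $m_{j+1}/2\ge2^{m_j/2}$.

In both cases, these estimates show that a sufficiently large $q_1$ ensures $q_j\ge1$ and $t_{j+1}\ge2t_j$ for all $j$. Stage 1 serves the levels of size at most $q_1$. A level with $m_j<n_i\le m_{j+1}$ is served by stage $j+1$, because $\tau_{j+1}\le2t_{j+1}\le H_i$. The 8-cost is at most $J+8q_1+8$. The growth estimates bound $J$ by $\log_{1+\gamma}\ln n+O(1)$ and $\log^*n+O(1)$, respectively.

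*Lower bounds.* Apply Lemma 3 with $\varepsilon_j=2^{-j}$. Then $J\le W+1$ and $K_j=32\cdot4^j$. Put $z_j=K_{j+1}p_j$, so that $z_0=128$ and $z_J>n$.

As long as $z_{j-1}\le n$, part (b) applies to the level of size $\lceil z_{j-1}\rceil$. It gives $s_j\le2K_jf(\lceil z_{j-1}\rceil)$, and hence

$$z_j=4z_{j-1}(1+s_j)\le12K_j\,z_{j-1}\,f(\lceil z_{j-1}\rceil).$$

In case (ii), this yields $\ln z_j\le(1+\gamma)\ln z_{j-1}+O(j)$, so $\ln z_j=O((1+\gamma)^j)$. In case (iii), the inequalities $128\le K_j\le z_{j-1}$ yield $2z_j\le2^{2z_{j-1}}$. The first index with $z_j>n$ is therefore at least $\log_{1+\gamma}\ln n-O(1)$ and $\log^*n-O(1)$, respectively. This index is at most $W+1$. □

For $f(j)=j$ the price is $\log_2\log_2n+O(1)$, but any single one of the constraints can be met at cost $2\,\mathrm{MST}$. To see this, root a minimum spanning tree at one of the first $j$ nodes. Contract it onto the closure of these nodes under lowest common ancestors, as in Proposition 1. All additional nodes have degree at least three, so the resulting tree has diameter at most $j-1$. It costs at most MST, and it can be completed to a spanning tree with edges of the minimum spanning tree.

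### 4.4 The Role of the Central Path

The third dimension of the layered graph in [7] represents the path between the primary and secondary centers. The trees of Proposition 1 use one common center, which may even be prescribed. The lower bounds allow arbitrary centers. All our estimates of the price therefore remain valid if a common center is required.

This is a statement about worst cases only. On a particular metric instance, separate centers can save an unbounded factor.

For example, take $(D',D)=(2,4)$, a primary group of $m\ge2$ nodes, and $m$ secondary groups of $m$ nodes each. Edges cost zero inside a group, one between secondary groups, and $m$ between a primary and a secondary node. Join a star on the primary nodes, by an edge between the centers, to a tree of depth two on the secondary nodes. This gives a feasible solution of cost $2m-1$.

A common center among the secondary nodes must be adjacent to all primary nodes, which costs $m^2$. With a common center among the primary nodes, each secondary group costs at least $m$: either it contains a neighbor of the center, or all its nodes have parents outside the group. The total is again at least $m^2$.

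## 5 Conclusions

For metric costs on complete graphs, the worst-case price of a multi-level diameter profile is determined, up to an absolute constant factor, by an area and the length of a simple recursion. The levels interact: two levels of limiting price two can have joint limiting price two, three or four, and many levels of bounded price can have unbounded joint price.

The constants in the general lower bound are far from optimal. The leading constant in Theorem 1 for several stringent levels remains open, as do the boundary cases excluded from Corollary 1. It would also be useful to know how much of the price is detected by the linear relaxations of the models in [7].
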